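# Lagrangian-based methods in tame convex optimization: non-ergodic iterates follow the penalty path

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ADMM type methods of Zhang, Xia and Li reach a non-ergodic $O(1/k)$ rate by making one inertial sweep over the blocks of a quadratic penalty function and then raising the penalty. We ask how far these sweeps fall behind exact minimization of the penalty function. For objectives definable in an o-minimal structure, we prove that the lag is $o(1/k)$, both in the penalty value and in the constraint residual, and that the iterates converge. The problem need not be feasible or have a Lagrange multiplier: a nonempty bounded set of least-violation solutions suffices. When multipliers exist, the methods select the one nearest to the initial guess, which determines the leading terms of their errors. For two disjoint convex sets we obtain the rate $o(1/k^2)$, where the known general bound is $O(k^{-4/3})$.

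## 1. Introduction

Many models in imaging, statistics and conic programming minimize a convex function on an affine set:
$$\min\{f(x):\ Ax=b\}.\tag{P1}$$
Here $f:\mathbb R^n\to(-\infty,+\infty]$ is closed, proper and convex, and $A\in\mathbb R^{l\times n}$. Splitting methods apply when the variables fall into two blocks,
$$\min\{f_1(x_1)+f_2(x_2):\ A_1x_1+A_2x_2=b\},\tag{P2}$$
or into $m\ge2$ blocks,
$$\min\Big\{\sum_{i=1}^m f_i(x_i):\ \sum_{i=1}^mA_ix_i=b\Big\}.\tag{P3}$$

The alternating direction method of multipliers (ADMM) solves (P2) at an ergodic $O(1/k)$ rate [13], and Gaussian back substitution extends it to (P3) [12]. Inertia combined with a growing penalty gives non-ergodic $O(1/k)$ rates for (P2) [17, 20, 22]. Zhang, Xia and Li [23] obtained such rates for both (P2) and (P3) from a prediction-correction framework. They also observed that their methods which *correct the multiplier twice* are penalty methods.

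This observation invites a comparison with the *penalty path*, the curve of exact minimizers of the penalty function. When a saddle point exists, the known estimates bound the lag behind this path by $O(1/k)$. The error of the path itself has the same order, so these estimates do not tell whether the iterates follow it. This paper shows that they do.

The difficulty lies in the weak damping. Up to the metric, the methods discretize
$$\ddot x+\tfrac2t\dot x+\tfrac1t\partial f(x)+A^T(Ax-b)\ni0 .$$
For $f$, the substitution $t=s^2/4$ gives Nesterov's dynamics with the critical damping $\alpha=3$. Convergence of the iterates at this damping was proved only recently [8, 15], and the little-$o$ rate of [4] requires $\alpha>3$. Primal-dual convergence is known for other accelerated augmented Lagrangian methods, with a differentiable objective and a saddle point [7, 14].

For the penalty term the damping is $\alpha=2$, and this term dominates on infeasible problems. In this range the general rate is $O(k^{-2\alpha/3})$ [2, 3], and for $\alpha<3$ the flow need not converge [24]. Better rates hold under flatness and growth conditions [5], which we do not assume. The augmented Lagrangian method without inertia is analyzed on infeasible problems in [1].

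**Contributions.** We treat the two-block methods of [23], and its multi-block methods with $\gamma<1$, under the parameter rule for merely convex problems. For definable $f$ we prove that the lag is $o(1/k)$ and that the iterates converge (Theorems 2.1, 5.1 and 5.2). This identifies the limit of the multipliers and the exact constants in the $O(1/k)$ rates (Corollary 5.3). It also gives rates on infeasible problems (Corollary 5.4). Without definability the iterates can diverge (Example 5.5). To our knowledge these results are new.

The usual proof compares $x^k$ with a convex combination of $x^{k-1}$ and a solution. We compare it instead with the image of $x^{k-1}$ under the affine map that carries the John ellipsoid of one sublevel set to that of the next.

**Outline.** Section 2 states the framework and the main theorem. Section 3 gives estimates that need only convexity, and Section 4 proves the theorem. Section 5 applies it to (P2) and (P3).

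**Notation.** $\mathbb U$ is the closed unit ball and $d_H$ is the Hausdorff distance. $C$ denotes positive constants independent of the iteration index. Estimates are asserted for all sufficiently large indices.

**Definition 1.1.** A function is *definable* if its graph belongs to an o-minimal structure on the real field [10].

Semialgebraic functions are definable, as are functions built from them with $\exp$ and $\log$. This covers linear and semidefinite programs, the $\ell_1$ and nuclear norms, and entropy and logistic losses.

**Definition 1.2.** A *least-violation solution* minimizes $f$ among the minimizers of $\|Ax-b\|$ on $\operatorname{dom}f$. The set of such solutions is $X^*$. On it, $f$ and $Ax-b$ have constant values $f^*$ and $v$.

If (P1) is feasible, $X^*$ is its solution set and $v=0$.

## 2. Preparations

Fix $\beta>0$, $\hat\lambda\in\mathbb R^l$ and $t_k=t_0+k$ with $t_0\ge0$. The penalty function is
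$$F_t(x)=f(x)-\hat\lambda^T(Ax-b)+\tfrac{\beta t}2\|Ax-b\|^2 .$$
Through Section 4 we assume that $X^*$ is nonempty and bounded. For $t>0$, the nonempty sublevel sets of $F_t$ have the same recession cone as $X^*$, so they are compact [19, §§8–9]. Let $x(t)$ be the minimizer of $F_t$ of least norm. The multiplier estimates of the path and of a sequence $\{x^k\}$ are
$$\mu(t)=\hat\lambda-\beta t(Ax(t)-b),\qquad \mu^k=\hat\lambda-\beta t_k(Ax^k-b).$$

In the framework below and in all proofs, we absorb the linear term into $f$, divide by $\beta$, move a point of $X^*$ to the origin, and subtract constants. Thus $\hat\lambda=0$, $\beta=1$, $0\in X^*$, $f(0)=0$, and
$$F_t=f+t\varphi,\qquad \varphi(x)=\tfrac12\|Ax-b\|^2-\tfrac12\|v\|^2 .$$
Since $0$ minimizes $\varphi$ on $\operatorname{dom}f$, we have $\varphi(x)\ge\frac12\|Ax\|^2$ there.

For $t\ge1$, the function $\pi(t)=\min F_t$ is concave, nondecreasing and nonpositive. The path is bounded because $F_1(x(t))\le0$. We write
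$$W_t(x)=t\big(F_t(x)-\pi(t)\big)\ \ge\ \tfrac{t^2}2\|A(x-x(t))\|^2 .\tag{2.1}$$

### 2.1. A framework in penalty form

Consider $x^k\in\mathbb R^n$, $w^k\in\mathbb R^N$, $\rho^k\in\mathbb R^l$ and a matrix $K\in\mathbb R^{N\times n}$. Put
$$\tilde x^k=t_kx^k-t_{k-1}x^{k-1},\qquad \zeta^k=Kx^k,$$
$$p^k=w^k-\zeta^k,\qquad d^k=w^k-w^{k-1},\qquad r^k=K\tilde x^k-w^k.$$
The vector $p^k$ plays the role of momentum, since
$$\zeta^k-\zeta^{k-1}=(p^k+r^k)/t_{k-1},\qquad d^k=p^k-p^{k-1}+\zeta^k-\zeta^{k-1}.\tag{2.2}$$
The *energy* is $\mathcal E_k=W_{t_k}(x^k)+\frac12\|p^k\|^2$.

> **[Prediction step.]**
> $$g^k:=A^T(\mu^k+\rho^k)-K^Td^k\in\partial f(x^k).\tag{F1}$$
> **[Correction condition.]** We have $\ker K\cap\ker A=\{0\}$. With $G_k:=\langle d^k,K\tilde x^k-\frac12(w^k+w^{k-1})\rangle-\frac12\|\rho^k\|^2$,
> $$\|r^k\|^2\le CG_k,\qquad \|r^k\|+\|\rho^k\|\le C\|d^k\|.\tag{F2}$$
> **[Dissipation condition.]** For every $q\ge0$,
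> $$\mathcal E_k=O(k^q)\ \Longrightarrow\ \sum_{k\le s}\|d^k\|^2=O(s^{q+1/2}).\tag{F3}$$

Section 5 shows that the methods of [23] satisfy all three conditions.

**Theorem 2.1.** *Let $f$ be definable, let $X^*$ be nonempty and bounded, and assume (F1)–(F3). Then*

*(i) $F_{t_k}(x^k)-\min F_{t_k}=o(1/k)$;*

*(ii) $Ax^k-Ax(t_k)=o(1/k)$, that is, $\mu^k-\mu(t_k)\to0$;*

*(iii) $x^k$ converges to a point of $X^*$.*

### 2.2. Facts on definable functions

Adjoining $\exp$ preserves o-minimality [21], so we assume that $\exp$ is definable. We use the following standard facts [10].

- Sets given by first-order formulas in definable data are definable. A definable family of nonempty sets has a definable selection.
- A definable function $\phi(\sigma)$ is eventually $C^3$ and monotone. Its derivative has a limit, equal to $\lim\phi(\sigma)/\sigma$. If $\phi$ is bounded, then $|\phi'|$ is eventually nonincreasing and integrable.
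- Given finitely many definable sets and functions in the plane, some half-plane $\{\sigma_1>\bar\sigma\}$ is cut into open bands by finitely many ordered graphs of continuous definable functions of $\sigma_1$. Each band lies inside or outside each given set, and the given functions are $C^3$ on the bands in their domains.

## 3. The framework with a convex objective

This section uses only (F1) and (F2). For $x\in\operatorname{dom}f$ define
$$R_k(x)=t_k\big[f(x)-f(x^k)-\langle g^k,x-x^k\rangle\big]+\tfrac12\|t_kA(x-x^k)+\rho^k\|^2\ge0 .$$
Expanding $\varphi$ at $x^k$ and inserting (F1) gives
$$t_k\big(F_{t_k}(x^k)-F_{t_k}(x)\big)+R_k(x)=t_k\langle d^k,Kx-\zeta^k\rangle+\tfrac12\|\rho^k\|^2 .$$
In particular,
$$t_k\langle d^k,\zeta^k-Kx\rangle\le W_{t_k}(x)-W_{t_k}(x^k)+C\|d^k\|^2 .\tag{3.1}$$
With $z=t_kKx-t_{k-1}\zeta^{k-1}$, the same identity reads
$$t_k\big(F_{t_k}(x^k)-F_{t_k}(x)\big)+R_k(x)+G_k=\tfrac12\|w^{k-1}-z\|^2-\tfrac12\|w^k-z\|^2 .\tag{3.2}$$
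Its right side equals $\frac12\|p^{k-1}\|^2-\frac12\|p^k+\zeta^k-\zeta^{k-1}\|^2+t_k\langle d^k,Kx-\zeta^{k-1}\rangle$. By (2.2), (F2) and Young's inequality, $\langle p^k,\zeta^k-\zeta^{k-1}\rangle\ge0.99\|p^k\|^2/t_k-G_k/2$. Hence
$$\mathcal E_k+\frac{0.99}{t_k}\|p^k\|^2+\frac{G_k}2+R_k(x)\le W_{t_k}(x)+\tfrac12\|p^{k-1}\|^2+t_k\langle d^k,Kx-\zeta^{k-1}\rangle .\tag{3.3}$$

The first lemma adapts the Lyapunov function of [2, 3].

**Lemma 3.1.** *The sequence $\{x^k\}$ is bounded, $\varphi(x^k)=O(1/k)$, and $\mathcal E_k=O(k)$.*

*Proof.* Let $\hat F_t=F_t-\pi(1)$. On $\operatorname{dom}f$ we have $(t-1)\varphi\le\hat F_t$, so $\hat F_{t+1}\le\frac t{t-1}\hat F_t$. Put
$$U_k=t_k\hat F_{t_k}(x^k),\qquad Q(w,\zeta)=\tfrac12\|w+\zeta/3\|^2+\tfrac29\|\zeta\|^2,\qquad Q_k=Q(w^k,\zeta^k).$$
Take $x=(1-\frac4{3t_k})x^{k-1}$ in (3.2), so that $z=-\zeta^{k-1}/3$. Convexity gives
$$U_k+Q(w^k,\zeta^{k-1})+G_k\le\Big(1+\frac2{3(t_{k-1}-1)}\Big)U_{k-1}+Q_{k-1}+C .$$
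Direct computation shows
$$\langle\nabla_\zeta Q,w-\zeta\rangle=\tfrac13\|w+\zeta/3\|^2-\tfrac{16}{27}\|\zeta\|^2\le\tfrac23Q .$$
Therefore convexity of $Q$, (2.2) and (F2) yield $Q_k-Q(w^k,\zeta^{k-1})\le\epsilon_kQ_k+G_k$, where $\epsilon_k=\frac2{3t_k}+Ct_k^{-2}$.

It follows that $S_k=U_k+(1-\epsilon_k)Q_k$ satisfies $S_k\le(1+\frac3{4t_k})S_{k-1}+C$, so $S_k=O(k)$. Thus $\mathcal E_k=O(k)$, and $\hat F_1(x^k)+(t_k-1)\varphi(x^k)$ is bounded. Both summands are nonnegative and $F_1$ has bounded sublevel sets, which proves the other claims. ∎

**Lemma 3.2.** *We have $\mathcal E_k\le(1+o(1))\mathcal E_{k-1}+o(1)$. If $\mathcal E_k=O(k^q)$ with $q\ge0$, then*
$$\sum_{2\le k\le s}\big(G_k+R_k(x^{k-1})\big)=O(s^{q+1/2}).$$

*Proof.* The numbers $\nu_k=\pi(t_k)-\pi(t_{k-1})$ are nonnegative, nonincreasing and summable, so $k\nu_k\to0$. Let $s\le k\le2s$, $\ell=\lfloor\sqrt s\rfloor$, $t=t_{k-1}$ and $x=x^{k-1}$. From $F_{t-\ell}(x)\ge\pi(t-\ell)$ we get
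$$\varphi(x)\le W_t(x)/(t\ell)+\nu_{k-\ell}.$$
Also $W_{t+1}(x)=(t+1)(W_t(x)/t+\varphi(x)-\nu_k)$. So (3.3) gives
$$\mathcal E_k+\tfrac12G_k+R_k(x^{k-1})\le(1+C/\ell)\mathcal E_{k-1}+t_k(\nu_{k-\ell}-\nu_k).$$
This proves the first claim. Summing over $s\le k\le2s$ bounds the sum of $\frac12G_k+R_k(x^{k-1})$ by
$$Cs^q+Cs^{q+1}/\ell+Cs\ell\nu_{s-\ell}=O(s^{q+1/2}).$$
Adding dyadic ranges proves the second claim. ∎

We need one more identity. For a bounded sequence $z^k\in\mathbb R^N$, let
$$V_k[z]=\langle p^k,\zeta^k-z^k\rangle+\tfrac12\|\zeta^k-z^k\|^2 .$$
By (2.2),
$$V_k[z]-V_{k-1}[z]\le\langle d^k,\zeta^k-z^k\rangle+\langle p^{k-1},\zeta^k-\zeta^{k-1}\rangle-\langle z^k-z^{k-1},p^{k-1}+\zeta^k-z^k\rangle .$$
Using (2.2) again, together with (F2) and Lemma 3.1, we obtain
$$V_k[z]-V_{k-1}[z]\le\langle d^k,\zeta^k-z^k\rangle+C\frac{\|p^k\|^2+\|d^k\|^2}{t_k}+C\|z^k-z^{k-1}\|(1+\|p^{k-1}\|).\tag{3.4}$$

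## 4. The framework with a definable objective

We now assume all hypotheses of Theorem 2.1. By Lemma 3.1,
$$\theta:=\max\Big\{0,\ \limsup_{k\to\infty}\frac{\log\mathcal E_k}{\log k}\Big\}\in[0,1].$$

### 4.1. Transporting the sublevel sets

Fix a closed ball $\mathcal B$ containing the iterates and the path. For $t\ge1$ and $E>0$ put
$$Z(t,E)=\{Kx:\ x\in\mathcal B,\ W_t(x)\le E\}+t^{-7/8}\mathbb U .$$
These are uniformly bounded convex bodies. By John's theorem [16], the inscribed ellipsoid of largest volume satisfies
$$a+P\mathbb U\subset Z\subset a+NP\mathbb U,\qquad P=O\operatorname{diag}(\alpha_1,\dots,\alpha_N),$$
with $O$ orthogonal and $\alpha_1\ge\dots\ge\alpha_N>0$. We choose $a$, $O$ and $\alpha_i$ definably in $(t,E)$.

For $\kappa\ge1$, convexity shows that $Z(t,\kappa E)$ contains $Z(t,E)$ and lies in a translate of $\kappa Z(t,E)$. Ordered semi-axes are monotone under inclusion. Hence
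$$-\tfrac78\log t-C\le\log\alpha_i\le C,\qquad \Big|\log\frac{\alpha_i(t,\kappa E)}{\alpha_i(t,E)}\Big|\le\log\kappa+C .\tag{4.1}$$
The normalized epigraph
$$Y(t,E)=\{(P^{-1}(Kx-a),\,\varsigma):\ x\in\mathcal B,\ W_t(x)\le\varsigma E,\ \varsigma\le1\}$$
is a nonempty compact subset of the ball of radius $N+1$.

A *level* is a positive nondecreasing $C^2$ function $h$ on an interval. Along a level, the objects above are evaluated at $(t,h(t))$. A prime denotes $t\,d/dt$, and a subscript $k$ denotes the value at $t_k$. We put $M=P'P^{-1}$ and $\omega_k=\mathcal E_k/h_k$.

> **[Regular level.]** Let $c>0$ and $0\le\eta\le1$. The level is *$(c,\eta)$-regular* if the derivatives below exist, are continuous, and satisfy:
>
> (R1) $h\ge c\max\{1,t^{\theta-1/8}\}$, $h'\le3h$ and $|(h^{-1/2})'|\le\eta$.
>
> (R2) $x',a',a'',P',P'',M'$ have norm at most $\eta$.
>
> (R3) $\|M\|\le2$ and $\langle Mp,p\rangle\ge-0.9\|p\|^2$ for all $p$.
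>
> (R4) The sets $Y$ at times $t-1$ and $t$ are within Hausdorff distance $\eta/t$.

The energy will decay because the contraction rate $0.9$ in (R3) is smaller than the damping $0.99$ in (3.3).

**Lemma 4.1.** *Let $s\le j\le2s$, let $h$ be $(c,\eta)$-regular on $[t_s,t_j]$, and let $\omega_k\le1$ for $s\le k\le j$. Put $V_k=V_k[z]$ with $z^k=Kx(t_k)$. Then, with sums over $s<k\le j$,*
$$\omega_j-\omega_s+\frac1{20}\sum\frac{\|p^k\|^2}{t_kh_k}\le C(\eta+s^{-1/8}),\tag{4.2}$$
$$\frac{V_j}{h_j}-\frac{V_s}{h_s}+\sum\frac{\mathcal E_k-C\|p^k\|^2}{t_kh_k}\le C(\eta+s^{-1/8}).\tag{4.3}$$
*The constants and the threshold for $s$ may depend on $c$, but not on $h$ or $\eta$.*

*Proof.* On this range, $c\le h_s\le h_k\le8h_s$ and $\|p^k\|\le C\sqrt{h_s}$. By (F3) with $q=\theta+\frac18$, (R1) and Cauchy–Schwarz,
$$\sum\|d^k\|^2\le Ch_ss^{3/4},\qquad\sum\|d^k\|\le C\sqrt{h_s}\,s^{7/8}.\tag{4.4}$$

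*Step 1: a bound on $P_k^Td^k$.* The point of $a_k+P_k\mathbb U$ minimizing $\langle d^k,\cdot\rangle$ is within $t_k^{-7/8}$ of some $Kx$ with $W_{t_k}(x)\le h_k$. So (3.1) gives
$$\|P_k^Td^k\|+\langle d^k,\zeta^k-a_k\rangle\le\frac{h_k+C\|d^k\|^2}{t_k}+t_k^{-7/8}\|d^k\| .$$
Add (3.4) with $z^k=a_k$ and sum. Since $|V_k[a]|\le C\sqrt{h_s}$, (4.4) yields
$$\sum\|P_k^Td^k\|\le Ch_s.\tag{4.5}$$

*Step 2: the comparison point.* Since $\omega_k\le1$, the vector $\xi^k=P_k^{-1}(\zeta^k-a_k)$ has norm at most $N$. Put
$$\psi^k=a_k'+P_k'\xi^k=a_k'+M_k(\zeta^k-a_k),\qquad\text{so that }\|\psi^k\|\le C\eta .$$
By (R4) there is a point $x$ with
$$Kx=a_k+P_k(\xi^{k-1}+\epsilon),\qquad\|\epsilon\|\le\frac\eta{t_k},\qquad \frac{W_{t_k}(x)}{h_k}\le\frac{W_{t_{k-1}}(x^{k-1})}{h_{k-1}}+\frac\eta{t_k}.$$
Taylor's formula and (R2) give $t_k(Kx-\zeta^{k-1})=\psi^{k-1}+t_kP_k\epsilon+O(1/t_k)$. Insert $x$ in (3.3) and use $h_k\ge h_{k-1}$:
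$$\omega_k-\omega_{k-1}\le\frac\eta{t_k}+\frac1{h_k}\Big[-\frac{0.99}{t_k}\|p^k\|^2+\langle d^k,\psi^{k-1}\rangle+\eta\|P_k^Td^k\|+\frac{C\|d^k\|}{t_k}\Big].\tag{4.6}$$

*Step 3: summation by parts.* By (2.2),
$$\langle d^k,\psi^{k-1}\rangle=\langle p^k,\psi^k\rangle-\langle p^{k-1},\psi^{k-1}\rangle-\langle p^k,\psi^k-\psi^{k-1}\rangle+\langle\zeta^k-\zeta^{k-1},\psi^{k-1}\rangle .$$
By (R2) and (R3), $\psi^k-\psi^{k-1}=M_k(p^k+r^k)/t_{k-1}+O(\eta/t_k)$. So the last two terms add up to at most
$$\frac{0.9}{t_{k-1}}\|p^k\|^2+\frac{C\sqrt{h_s}}{t_k}(\eta+\|d^k\|).$$
The first two terms, divided by $h_k$ and summed, contribute $O(\eta)$ by Abel summation. Summing (4.6) and using (4.4) and (4.5) proves (4.2).

For (4.3), combine (3.4) with (3.1) at $x=x(t_k)$:
$$V_k-V_{k-1}\le\big(-\mathcal E_k+C\|p^k\|^2+C\|d^k\|^2+C\eta\sqrt{h_s}\big)/t_k .$$
Divide by $h_k$, sum, and use (4.4). Abel summation adds an error of at most $C\sqrt{h_s}(h_s^{-1}-h_j^{-1})$, which is $O(\eta)$ by (R1). ∎

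**Lemma 4.2.** *For every $c>0$ there are $\eta>0$ and an integer $J\ge1$ such that the following holds for all large $s$. If $h$ is $(c,\eta)$-regular on $[t_s,t_{2^Js}]$ and $\omega_s\le\frac12$, then $\omega_k\le1$ for $s\le k\le2^Js$, and $\omega_{2^Js}\le\frac14$.*

*Proof.* Choose $\kappa>0$ so that $\kappa C\le\frac1{20}$ for the constant in (4.3), and $\kappa|V_k|/h_k\le\frac1{40}$ whenever $\omega_k\le1$. Take $J\ge12/\kappa$. Add $\kappa$ times (4.3) to (4.2) and sum over at most $J$ dyadic ranges. For small $\eta$ and large $s$ this gives
$$\omega_j-\omega_i+\kappa\sum_{i<k\le j}\frac{\omega_k}{t_k}\le\frac1{20}+CJ(\eta+s^{-1/8})\le\frac1{10},\tag{4.7}$$
provided $s\le i\le j\le2^Js$ and $\omega_k\le1$ on $[i,j]$.

Taking $i=s$ gives $\omega_j\le0.6$, and then $\omega_{j+1}\le1$ by Lemma 3.2. By induction $\omega_k\le1$ throughout. Since $\sum_{s<k\le2^Js}1/t_k\ge J/2$, (4.7) provides an index $i$ with $\omega_i\le1.2/(\kappa J)\le\frac1{10}$. Applying (4.7) from that index gives $\omega_{2^Js}\le\frac15$. ∎

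### 4.2. Constructing regular levels

We verify (R4) by a selection argument related to the finite-length theorem for tame sweeping processes [9]. Let $Y^-$ be the set $Y$ at time $t-1$. Select a point $y$ in the ball of radius $N+1$ that maximizes $|\operatorname{dist}(y,Y)-\operatorname{dist}(y,Y^-)|$, and put $\phi=\operatorname{dist}(y,Y)$. The maximum equals $d_H(Y,Y^-)$, and distance functions are $1$-Lipschitz. Hence
$$d_H(Y,Y^-)\le|\phi(t)-\phi(t-1)|+\|y(t)-y(t-1)\| .$$
Moreover $M=O'O^T+O\operatorname{diag}((\log\alpha_i)')O^T$, whose first term is skew-symmetric. So (R2)–(R4) hold for $t\ge2$ provided that
$$-0.9\le(\log\alpha_i)'\le1\quad\text{for all }i,\tag{4.8}$$
$$x,\ a,\ O,\ P,\ y,\ \phi,\ a',\ P',\ M\quad\text{have continuous derivatives of norm at most }\eta/4 .\tag{4.9}$$
The first six functions in (4.9) are bounded. The last three are bounded wherever (4.8) and the bounds for the first six hold.

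**Lemma 4.3.** *Let $h$ be a definable level with $c\max\{1,t^{\theta-1/8}\}\le h\le t^2$ for some $c>0$ and all large $t$. Then $\mathcal E_k/h_k$ tends to $0$ or to $\infty$.*

*Proof.* Fix $\kappa>0$. Along $\kappa h$, all functions above can be chosen definable in $\log t$. By Section 2.2 and (4.1), $(\log\alpha_i)'$ has a limit in $[-\frac78,0]$, and $(\log h)'$ has a limit in $[0,2]$. The derivatives of $h^{-1/2}$ and of the functions in (4.9) tend to $0$. So for each $\eta\in(0,1]$, the level $\kappa h$ is eventually $(\kappa c,\eta)$-regular.

Suppose $\mathcal E_s\le\kappa h_s/2$ for infinitely many $s$. Repeated use of Lemma 4.2 shows that $\mathcal E_k\le\kappa h_k$ for all large $k$, and that $\mathcal E_k\le\kappa h_k/4$ infinitely often. Thus the supposition also holds for $\kappa/2$. By induction, $\liminf\mathcal E_k/h_k<\infty$ implies $\mathcal E_k/h_k\to0$. ∎

The energy might still be comparable to no definable level. The next lemma excludes this case.

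**Lemma 4.4.** $\mathcal E_k\to0$.

*Proof.* Suppose not. Apply Lemma 4.3 to $h=1$ if $\theta=0$, and to $h=t^{\theta-\epsilon}$ with small $\epsilon>0$ otherwise. This gives
$$\mathcal E_k\to\infty,\qquad\log\mathcal E_k/\log t_k\to\theta .\tag{4.10}$$
Consequently $\mathcal E_k/h(t_k)$ tends to $0$ or $\infty$ for *every* positive definable $h$. Indeed, if $h$ is eventually bounded or $\lim\log h/\log t\ne\theta$, this follows from (4.10). Otherwise Lemma 4.3 applies.

Use the coordinates $(\sigma_1,\sigma_2)=(\log t,\log E)$. Call a definable set *large* if, for each fixed radius, it eventually contains the disc of that radius about $(\log t_k,\log\mathcal E_k)$. Finite intersections of large sets are large.

Given a finite definable partition of a large set, take a band decomposition compatible with it and with the lines $\sigma_2=(\theta\pm\frac1{200})\sigma_1$. By the preceding paragraph, the points $(\log t_k,\log\mathcal E_k)$ eventually stay in one band between these lines. Their vertical distances from its edges tend to infinity. The edges have limiting slopes within $\frac1{200}$ of $\theta$, so the band is large. We conclude:

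- (a) In a finite definable partition of a large set, one piece is large. A definable function on a large set is $C^3$ on a large open subset.
- (b) Every large set contains the graph of a definable function on a half-line with slope within $\frac1{100}$ of $\theta$, namely a tail of the midline of the band.

Now let a prime denote $\partial_1+\theta\partial_2$, the derivative along the levels $h=\mathrm{const}\cdot t^\theta$. Choose $y$ and $\phi$ definably in $(t,E)$, with $Y^-=Y(t-1,E(1-1/t)^\theta)$.

A large set contains arbitrarily long vertical segments. By (4.1) and (a), $|\partial_2\log\alpha_i|\le2$ on a large set. Suppose $(\log\alpha_i)'<-0.9$ on a large set. Along a graph given by (b) in the intersection of these two sets, $\log\alpha_i$ has derivative below $-0.88<-\frac78$ with respect to $\log t$. This contradicts (4.1). The inequality $(\log\alpha_i)'>1$ is excluded in the same way. So (4.8) holds on a large set.

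A large set also contains arbitrarily long segments of slope $\theta$. Hence, for $\epsilon>0$, a bounded function cannot have its derivative above $\epsilon$, or below $-\epsilon$, throughout a large set. Apply this and (a) to the entries of the functions in (4.9), in the order listed. Then (4.9) holds on a large set for each $\eta>0$.

Take $\eta$ and $J$ from Lemma 4.2 with $c=1$. On $[t_s,t_{2^Js}]$ consider the level $h(t)=2\mathcal E_s(t/t_s)^\theta$. Its graph lies in a disc of fixed radius about $(\log t_s,\log\mathcal E_s)$, and (R1) follows from (4.10). So $h$ is $(1,\eta)$-regular for all large $s$, and Lemma 4.2 gives
$$\mathcal E_{2^Js}\,t_{2^Js}^{-\theta}\le\tfrac12\,\mathcal E_s\,t_s^{-\theta}.$$
Iterating, $\mathcal E_k=O(k^{\theta-1/J})$ along a subsequence. This contradicts (4.10). ∎

### 4.3. Proof of Theorem 2.1

Lemma 4.4 and (2.1) give (i) and (ii).

For (iii), note that $\theta=0$ and take $h\equiv1$. Let $\eta(t)$ be four times the sum of the absolute values of the derivatives of all entries in (4.9). By Section 2.2, $\eta(t)$ is eventually nonincreasing and integrable against $dt/t$. So $\sum_j\eta(t_{2^j})<\infty$. Summing (4.2) over dyadic ranges and using (F3) with $q=0$, we get
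$$\sum_k\big(\|p^k\|^2+\|d^k\|^2\big)/t_k<\infty .\tag{4.11}$$

Let $\Omega$ be the set of cluster points of $\{\zeta^k\}$, and let $\epsilon>0$. Let $\Omega_\epsilon$ be a finite union of closed $\epsilon$-balls, centered in $\Omega$, whose interiors cover $\Omega$. Select definably a minimizer of $W_t$ on $\{x\in\mathcal B:Kx\in\Omega_\epsilon\}$, and let $z^k$ be its image under $K$ at $t=t_k$. The coordinates of $z^k$ are bounded and eventually monotone. Thus $\sum\|z^k-z^{k-1}\|<\infty$ and $z^k\to z^\infty\in\Omega_\epsilon$.

Eventually $\zeta^k\in\Omega_\epsilon$, so (3.1) gives $\langle d^k,\zeta^k-z^k\rangle\le C\|d^k\|^2/t_k$. By (3.4) and (4.11), the bounded sequence $V_k[z]$ converges. As $p^k\to0$, so does $\|\zeta^k-z^\infty\|$. Hence all points of $\Omega$ have the same distance from $z^\infty$, and one of them is within $\epsilon$ of it. So $\operatorname{diam}\Omega\le2\epsilon$ for every $\epsilon$, and $Kx^k$ converges.

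Finally, $\frac12\|Ax^k\|^2\le\varphi(x^k)\to0$ and $\ker K\cap\ker A=\{0\}$. So $x^k$ converges to some $\bar x$ with $A\bar x=0$. By (i), $f(x^k)\le o(1)$. Closedness of $f$ gives $f(\bar x)\le0$, so $\bar x\in X^*$. ∎

## 5. Applications

We return to general $\beta$ and $\hat\lambda$. In the notation of [23], $t_k=1/\tau^{k-1}$ and $\beta^k=\beta t_{k+1}$, under its condition (C1) and with $\sigma=0$. As before, $\tilde x^k=t_kx^k-t_{k-1}x^{k-1}$ for $k\ge1$. The proofs for this section are in the Appendix.

### 5.1. Application to (P2)

Let $A_1$ have full column rank, and let $D\succ0$ satisfy $D\succeq A_2^TA_2$.

**Algorithm 1.** Given $x^0$ and $\tilde x_2^0$, compute for $k\ge1$
$$\begin{cases}\hat x_2=(t_{k-1}x_2^{k-1}+\tilde x_2^{k-1})/t_k,\\[2pt]
x_1^k=\arg\min\{f_1(x_1)-\hat\lambda^TA_1x_1+\frac{\beta t_k}2\|A_1x_1+A_2\hat x_2-b\|^2\},\\[2pt]
x_2^k=\arg\min\{F_{t_k}(x_1^k,x_2)+\frac{\beta t_k}2\|x_2-\hat x_2\|^2_{D-A_2^TA_2}\}.\end{cases}$$

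This is Algorithm 1 of [23]. For $t_0=0$, $\hat\lambda=0$ and $D=\|A_2\|^2I$, it is Tran-Dinh's proximal alternating penalty algorithm [22] without its optional proximal term in $x_1$.

**Theorem 5.1.** *If $X^*$ is nonempty and bounded, Algorithm 1 satisfies (F1)–(F3). For definable $f$ it therefore satisfies (i)–(iii) of Theorem 2.1.*

### 5.2. Application to (P3)

Let every $A_i$ have full column rank, and let $\gamma\in(0,1)$.

**Algorithm 2.** Given $x^0$ and $y_2^0,\dots,y_m^0\in\mathbb R^l$, compute for $k\ge1$, with $2\le i\le m$, $j=1,\dots,m$ and $\delta_{m+1}^k=0$,
$$\begin{cases}\hat y_i=(t_{k-1}A_ix_i^{k-1}+y_i^{k-1})/t_k,\\[2pt]
x_j^k=\arg\min\{f_j(x_j)-\hat\lambda^TA_jx_j+\frac{\beta t_k}2\|\sum_{\ell<j}A_\ell x_\ell^k+A_jx_j+\sum_{\ell>j}\hat y_\ell-b\|^2\},\\[2pt]
\delta_i^k=A_i\tilde x_i^k-y_i^{k-1},\qquad y_i^k=y_i^{k-1}+\gamma(\delta_i^k-\delta_{i+1}^k).\end{cases}$$

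This is Algorithm 3 of [23], with the back substitution acting on the vectors $y_i=A_i\bar x_i$, as in the proof given there.

**Theorem 5.2.** *The statements of Theorem 5.1 hold for Algorithm 2.*

**Remark 1.** The methods of [23] that *correct the multiplier once* are covered as well. They update $\lambda^k=\lambda^{k-1}-\gamma\beta(A\tilde x^k-b)$ and use $\lambda^k+\gamma\beta t_k(Ax^k-b)$ in the subproblems. By the definition of $\tilde x^k$, the latter vector does not depend on $k$; a similar invariant appears in [18]. Calling it $\hat\lambda$ gives Algorithms 1 and 2 above, and $\lambda^k=(1-\gamma)\hat\lambda+\gamma\mu^k$.

### 5.3. Multipliers, sparsity and infeasibility

Let $\{x^k\}$ be generated by either algorithm.

**Corollary 5.3.** *Let $f$ be definable and let the Lagrangian have a saddle point; $X^*$ may be unbounded. Let $\lambda^\dagger$ be the Lagrange multiplier nearest to $\hat\lambda$. Then $x^k$ converges to a solution, $\mu^k\to\lambda^\dagger$, and*
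$$\beta k(Ax^k-b)\to\hat\lambda-\lambda^\dagger,\qquad\beta k\big(f(x^k)-f^*\big)\to\langle\lambda^\dagger,\hat\lambda-\lambda^\dagger\rangle .$$

Thus the residual has exact order $1/k$ unless $\hat\lambda$ is already a multiplier. Outside that case, for $\gamma<1$, the sequence $\lambda^k$ of Remark 1 converges to a point that is *not* a multiplier.

**Remark 2.** Non-ergodic rates are often motivated by sparsity of the last iterate. Consider basis pursuit, with $f_1$ the indicator of $\{0\}$, $f_2=\|\cdot\|_1$ and $\hat\lambda=0$. If infinitely many iterates are supported within the support of their limit, then $\lambda^\dagger$ lies in the span of the corresponding columns. This is the non-strict form of Fuchs' condition [11]. When it fails, every late iterate has a spurious nonzero entry.

For example, take $A_2=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $b=(1,0)$. The solution is $(1,0)$ and $\lambda^\dagger=(1,-1)$. So the second entry of $x_2^k$ is asymptotic to $1/(\beta k)$.

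**Corollary 5.4.** *Let $f$ be definable and let $X^*$ be nonempty and bounded. If $\min\{f(x):Ax-b=v\}$ has a Lagrange multiplier, then*
$$|f(x^k)-f^*|=O(1/k),\qquad\|Ax^k-b\|^2-\|v\|^2=O(1/k^2).$$
*If $\hat\lambda$ is such a multiplier, both bounds hold with $o$ in place of $O$.*

For instance, let $\mathcal C_1,\mathcal C_2$ be definable closed convex sets whose nearest pairs form a nonempty bounded set. Take their indicators, the constraint $x_1=x_2$, $D=I$ and $\hat\lambda=0$. Algorithm 1 is then the method of alternating projections with momentum $1-2/t_k$. Its iterates converge to a nearest pair, and
$$\|x_1^k-x_2^k\|^2-\operatorname{dist}(\mathcal C_1,\mathcal C_2)^2=o(1/k^2).$$
For this damping, the general theory [2, 3] gives only the order $k^{-4/3}$.

**Example 5.5.** Definability cannot be dropped from Theorem 2.1(iii). Let $\epsilon_j=2^{-16^j}$ and $e_j=((-1)^j,\epsilon_j)$ for $j\ge0$. Let $f_2$ be the lower boundary function of the convex hull of the compact set
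$$\mathcal K=\{(e_j,-\sqrt{\epsilon_j}):j\ge0\}\cup\{(\pm1,0,0)\}.$$
Take $f_1$ the indicator of $\{0\}$, $A_1=1$, $A_2=(0,1)$, $b=\hat\lambda=0$, $\beta=1$ and $D=I$. Then $X^*$ is a segment, but both $(1,0)$ and $(-1,0)$ are cluster points of the sequence $x_2^k$ of Algorithm 1.

## Appendix A. Proofs for Section 5

**Proof of Theorem 5.1.** Put $D_0=D-A_2^TA_2$ and $\Delta^k=\tilde x_2^k-\tilde x_2^{k-1}=t_k(x_2^k-\hat x_2)$. The optimality conditions give the subgradients
$$g_1^k=A_1^T(\mu^k+A_2\Delta^k),\qquad g_2^k=A_2^T\mu^k-D_0\Delta^k .$$
So (F1) and (F2) hold with
$$Kx=D^{1/2}x_2,\quad w^k=D^{1/2}\tilde x_2^k,\quad\rho^k=A_2\Delta^k,\quad r^k=0,\quad G_k=\tfrac12\|\Delta^k\|_{D_0}^2 .$$

For (F3), assume $\mathcal E_k=O(k^q)$. Put $u^k=t_k(x^k-x^{k-1})$, $\varepsilon^k=Au^k-\rho^k$ and $R_k=R_k(x^{k-1})$. Then $\|\varepsilon^k\|^2\le2R_k$. By (2.2), $Ku^k$, $d^k$ and $\rho^k$ are $O(k^{q/2})$. Lemma 3.2 and the kernel condition then give $\|u^k\|^2=O(k^{q+1/2})$.

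Let $B_j(x_1)=f_1(x_1)-f_1(x_1^j)-\langle g_1^j,x_1-x_1^j\rangle\ge0$. Then
$$\langle g_1^{k+1}-g_1^k,u_1^k\rangle=t_k\big[B_{k+1}(x_1^{k-1})-B_{k+1}(x_1^k)-B_k(x_1^{k-1})\big]\ge-R_{k+1}-R_k .$$
Monotonicity gives $\langle g_2^k-g_2^{k-1},u_2^k\rangle\ge0$. Add these two inequalities, using
$$\mu^k-\mu^{k-1}=-Au^k-(Ax^{k-1}-b),\qquad g_1^{k+1}=A_1^T\big(\mu^k-\varepsilon^{k+1}-(Ax^k-b)\big).$$
The result is
$$\begin{aligned}\|Au^k\|^2\le{}&R_k+R_{k+1}-t_k\big(\varphi(x^k)-\varphi(x^{k-1})\big)+C\|u^k\|^2/t_k\\&-\langle\varepsilon^{k+1}-\varepsilon^k,A_1u_1^k\rangle-\langle D_0(\Delta^k-\Delta^{k-1}),u_2^k\rangle .\end{aligned}$$
Sum up to $k=s$. The $\varphi$-terms contribute $O(\log s)$ by Lemma 3.1. Sum the last two terms by parts, using
$$u_2^k-u_2^{k-1}=\Delta^k-\frac{u_2^{k-1}}{t_{k-1}},\qquad A_1(u_1^k-u_1^{k-1})=\varepsilon^k-Au^{k-1}+\frac{A_2u_2^{k-1}}{t_{k-1}} .$$
The boundary terms, and all terms with a factor $1/t_k$ or $1/t_{k-1}$, total $O(s^{q+1/2})$. The remaining summands satisfy
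$$\langle\varepsilon^k,\varepsilon^k-Au^{k-1}\rangle+\langle D_0\Delta^{k-1},\Delta^k\rangle\le3R_k+\tfrac12\|Au^{k-1}\|^2+G_{k-1}+G_k .$$
By Lemma 3.2, $\sum_{k\le s}\|Au^k\|^2=O(s^{q+1/2})$. Since $\|d^k\|^2=2G_k+\|Au^k-\varepsilon^k\|^2$, (F3) follows. ∎

**Proof of Theorem 5.2.** Since $\delta_i^k=t_k(A_ix_i^k-\hat y_i)$, the optimality conditions give $g_j^k=A_j^T(\mu^k+\sum_{i>j}\delta_i^k)$. For $2\le j\le m$ put
$$(Kx)_j=\gamma^{-1/2}\sum_{i\ge j}A_ix_i,\qquad w_j^k=\gamma^{-1/2}\sum_{i\ge j}y_i^k,\qquad\rho^k=\sum_{i\ge2}\delta_i^k .$$
Then $d_j^k=\sqrt\gamma\,\delta_j^k$ and $(K^Td^k)_j=A_j^T\sum_{2\le i\le j}\delta_i^k$, which gives (F1). Next, $(K\tilde x^k-w^{k-1})_j=\gamma^{-1/2}\sum_{i\ge j}\delta_i^k$, so
$$G_k=\sum_{2\le j\le i\le m}\langle\delta_j^k,\delta_i^k\rangle-\frac\gamma2\sum_{j=2}^m\|\delta_j^k\|^2-\frac12\|\rho^k\|^2=\frac{1-\gamma}{2\gamma}\|d^k\|^2 .$$
The vectors $r^k$ and $\rho^k$ are fixed linear functions of $d^k$, and the rank assumption gives the kernel condition. So (F2) holds, and (F3) follows from Lemma 3.2. ∎

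**Proof of Corollary 5.3.** The verifications of (F1), (F2) and (3.2) did not use boundedness of $X^*$. After normalization, $b=0$, $\lambda^\dagger$ is the multiplier of least norm, and
$$t_kF_{t_k}(x^k)+\tfrac12\|\lambda^\dagger\|^2=t_k\big(f(x^k)-\langle\lambda^\dagger,Ax^k\rangle\big)+\tfrac12\|\mu^k-\lambda^\dagger\|^2 .\tag{A.1}$$
Both terms on the right are nonnegative.

Taking $x=t_{k-1}x^{k-1}/t_k$ in (3.2) shows that $t_kF_{t_k}(x^k)+\frac12\|w^k\|^2$ decreases by at least $G_k$ at step $k$. So $\mu^k$, $w^k$ and $r^k$ are bounded. Then $K\tilde x^k$ and its averages $Kx^k$ are bounded, and hence so is $x^k$.

Add to each $f_i$ the indicator of a ball containing $0$ and all $x_i^k$ in its interior. This changes neither the iterates nor the multipliers, and Theorem 2.1 now applies.

We have $A^T\mu(t)\in\partial f(x(t))$ and $A^T\lambda^\dagger\in\partial f(0)$. Monotonicity gives $\|\mu(t)\|\le\|\lambda^\dagger\|$. Cluster points of $(x(t),\mu(t))$ are saddle points, so $\mu(t)\to\lambda^\dagger$. The subgradient inequality gives $tf(x(t))\le-\|\mu(t)\|^2$, that is, $t\pi(t)\le-\frac12\|\mu(t)\|^2$. By Theorem 2.1(i), both terms on the right of (A.1) tend to $0$. Undoing the normalization gives the stated limits. ∎

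**Proof of Corollary 5.4.** After normalization, a multiplier $\lambda$ gives $f\ge-\|\lambda\|\sqrt{2\varphi}$ on $\operatorname{dom}f$. By Theorem 2.1(i) and $\pi\le0$,
$$t_k^2\varphi(x^k)-\|\lambda\|\sqrt{2t_k^2\varphi(x^k)}\le t_kf(x^k)+t_k^2\varphi(x^k)\le o(1).$$
Hence $t_k^2\varphi(x^k)$, $t_kAx^k$ and $t_kf(x^k)$ are bounded. They tend to $0$ if $\lambda=0$. ∎

**Proof for Example 5.5.** Identify $x$ with $x_2$. Lemma 3.1 gives $t_k|Ax^k|=O(\sqrt k)$. Take $x=(t_{k-1}x^{k-1}+e_j)/t_k$ in (3.2), so that $z=Ke_j$. By convexity,
$$t_kF_{t_k}(x)\le t_{k-1}F_{t_{k-1}}(x^{k-1})-\sqrt{\epsilon_j}+C\epsilon_j\sqrt k .$$
Summing gives $F_{t_k}(x^k)\le-\sqrt{\epsilon_j}+C/k+C\epsilon_j\sqrt k$, uniformly in $j$. For $k=\lceil\epsilon_j^{-3/4}\rceil$, this bound is $-\sqrt{\epsilon_j}+O(\epsilon_j^{5/8})$.

Write $(x^k,f(x^k))$ as a convex combination of points of $\mathcal K$. Let $\kappa$ be the weight of the point with index $j$, and $\kappa'$ the total weight of the smaller indices. Since $\epsilon_{j-1}^2=\epsilon_j^{1/8}$,
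$$F_{t_k}(x^k)\ge-\kappa\sqrt{\epsilon_j}-\sqrt{\epsilon_{j+1}}-\kappa'+\tfrac{t_k}2(\kappa'\epsilon_{j-1})^2\ge-\kappa\sqrt{\epsilon_j}-O(\epsilon_j^{5/8}).$$
So $\kappa\to1$ as $j\to\infty$, and $x^k-e_j\to0$ along these indices. ∎
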